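# Unlabeled Covariates Can Be Necessary for Conditional Inference beyond the RKHS

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many unlabeled covariates are needed to estimate a conditional mean at a fixed point when the regression function is rougher than the RKHS used for localization. The setting is that of Sui, Zhou, Zhou and Dai (2026): $n$ labels, $N$ unlabeled covariates, a black-box predictor, a Matérn-type kernel of smoothness $\nu$ in dimension $d$, and a source condition with exponent $r<1/2$. First, under their bounds on the covariate density, we show that their rate is minimax optimal up to logarithms and is attainable with $N=0$. Second, we replace their density and eigenfunction conditions by a bound on the leverage of the target point, which those conditions imply. For $\nu<1$, the same rate still requires no unlabeled data. For $\nu>1$ and $d\ge2$, it is attainable if and only if $N\gtrsim n^{1/(2r)}$. When $d(\nu-1)>2\nu$, we find the minimax risk up to constants for every $n$ and $N$. Below the threshold, an unlabeled covariate is then worth as much as a labeled observation. The lower bounds also apply to the length of uniformly valid confidence intervals, even when the predictor equals the regression function.

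## 1 Introduction

When labels are expensive and covariates are cheap, it is natural to ask which part of an inference problem the covariates can solve alone. Suppose we observe $n$ labeled pairs $(X_i,Y_i)$, $N$ further covariates, and a predictor $f$, and we wish to estimate $\theta_0=\mathbb E[Y\mid X=x_0]$. The prediction-powered conditional inference (PPCI) method of Sui et al. (2026) uses the covariates to learn a localization weight in a reproducing kernel Hilbert space (RKHS) $\mathcal H$. It then applies the correction of Angelopoulos et al. (2023) to the weighted moment.

Let $\mathcal H$ be equivalent to the Sobolev space $H^m$ in dimension $d$, and put $\gamma=d/(2m)$ and $\nu=m-d/2$. Appendix C.3 of Sui et al. allows the regression function to lie outside $\mathcal H$, through a source condition with exponent $r\in(\gamma/2,1/2]$. Up to logarithms, they obtain squared error $n^{-1+\gamma/(2r)}$ once $N$ exceeds $n^{\max\{1,\gamma/r\}}$. They leave the optimality of this rate open for $r<1/2$. Their lower bound for $r=1/2$ does not involve $N$, so it also leaves open whether any unlabeled data are needed.

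In this paper, we answer both questions. The rate is optimal, and under their density bounds it needs no unlabeled data. We then drop the density and eigenfunction conditions and keep only the bound $D(x_0;\lambda)\lesssim\lambda^{-\gamma}$ on the pointwise leverage. In this larger model, learning the covariate distribution can be the main source of error. For $d\ge2$ and $\nu>1$, order $n^{1/(2r)}$ covariates are necessary and sufficient to retain the rate. If $d(\nu-1)>2\nu$, the minimax mean squared error has order

$$
n^{-1+\gamma/(2r)}+(n+N)^{-(2r-\gamma)},
$$

and a pooled version of PPCI attains it. For example, take the Matérn-$5/2$ kernel with $d=4$ and $r=1/3$. Every labeled-only method has worst-case risk at least of order $n^{-2/9}$, whereas PPCI with $n^{3/2}$ covariates achieves $n^{-1/3}$.

Our work is related to two lines of research. In kernel regression, Tuo and Zou (2024) obtain sharp rates for linear functionals with regular designs and regression functions in $\mathcal H$. For $r<1/2$, Fischer and Steinwart (2020) use an embedding condition over the whole domain. Caponnetto and Yao (2010) and Chang, Lin and Zhou (2017) instead use unlabeled data to improve upper bounds on integrated risk, without showing that such data are necessary. Our upper bounds adapt the leave-one-out argument of Mourtada and Rosasco (2022).

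In semi-supervised learning, Singh, Nowak and Zhu (2008) and Azizyan, Singh and Wasserman (2013) separate supervised from semi-supervised rates under cluster-type assumptions. From them we take the idea of hiding the relevant geometry in features of the design that a small sample misses. We impose no cluster assumption, since the usual source condition already links the design to the regression function. Our comparison uses a fixed model and finitely many unlabeled points, as advocated by Göpfert et al. (2019).

Section 2 sets up the model and Section 3 defines the estimator. Section 4 states the bounds, Section 5 interprets them, and Section 6 lists what remains open. All proofs are in the appendices.

## 2 Background

### 2.1 Notations

Let $\mathcal X\subset\mathbb R^d$ be compact and convex, with $x_0$ in its interior, and write $B(h)=\{x:|x|<h\}$. Translation and dilation preserve our assumptions up to constants, so we take $x_0=0$ and $B(2\nu+3)\subset\mathcal X$. The law of $X$ is $\rho$, and $\|\cdot\|_\rho$ is the $L^2(\rho)$ norm. We write $\eta(x)=\mathbb E[Y\mid X=x]$ and $M=n+N$. The constants $c$ and $C$, and those implicit in $\lesssim$ and $\asymp$, never depend on $n$, $N$, the predictor, or the particular distribution in the model.

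### 2.2 Kernel and Pointwise Leverage

Let $K$ be a kernel whose RKHS $\mathcal H$ is norm-equivalent to $H^m(\mathcal X)$ for a real $m>d/2$. This includes the Matérn kernel of smoothness $\nu$. Put $K_x=K(x,\cdot)$ and $T=\mathbb E[K_X\otimes K_X]$. The pointwise leverage is

$$
D(x_0;s)=\langle K_0,(T+sI)^{-1}K_0\rangle_{\mathcal H}
=\sup_{g\in\mathcal H\setminus\{0\}}\frac{g(0)^2}{\|g\|_\rho^2+s\|g\|_{\mathcal H}^2}. \tag{1}
$$

Let $\mu_j$ be the positive eigenvalues of $T$, with orthonormal eigenvectors $u_j\in\mathcal H$. The functions $\phi_j=\mu_j^{-1/2}u_j$ are orthonormal in $L^2(\rho)$.

### 2.3 Conditional Target and Model

Fix $L,R>0$ and $r\in(\gamma/2,1/2]$.

**Assumption 1.** The $n\ge1$ labeled pairs are i.i.d. from $P$. The $N\ge0$ unlabeled covariates are i.i.d. from $\rho$ and independent of the labeled pairs. The predictor is a given measurable function, and $|Y|\le1$, $|f|\le1$.

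**Assumption 2.** $D(x_0;s)\le Ls^{-\gamma}$ for all $0<s\le1$.

**Assumption 3.** In $L^2(\rho)$, $\eta=\sum_j\mu_j^rq_j\phi_j$ with $\|\eta\|_{(r)}:=(\sum_jq_j^2)^{1/2}\le R$. The target $\theta_0=\sum_j\mu_j^rq_j\phi_j(0)$ lies in $[-1,1]$.

Assumption 3 uses the source condition and the pointwise representative of Sui et al. (Appendix C.3). Lemma 1 below shows that the series for $\theta_0$ converges absolutely, and that $\theta_0=g(0)$ whenever $\eta$ has a version $g\in\mathcal H$. By their Proposition 1, their conditions imply Assumption 2 for a suitable $L$.

Let $\mathcal P$ be the class of laws satisfying these assumptions, and define

$$
\mathcal R(n,N)=\inf_{\tilde\theta}\ \sup_{P\in\mathcal P,\ |f|\le1}\mathbb E_P(\tilde\theta-\theta_0)^2 .
$$

The estimator may use both samples and the entire function $f$.

## 3 Pooled Prediction-Powered Conditional Estimation

Let $Z_1,\dots,Z_M$ list all covariates, and let $\mathbb P_M$ be their empirical measure. With $\hat T=\mathbb P_M(K_Z\otimes K_Z)$, define

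$$
\hat w=(\hat T+\lambda I)^{-1}K_0,\qquad
\hat S=\frac1n\sum_{i=1}^n\hat w(X_i)\{Y_i-f(X_i)\}+\mathbb P_M(\hat wf),\qquad
\hat J=\mathbb P_M\hat w .
$$

The estimator $\hat\theta_\lambda$ is $\hat S/\hat J$ clipped to $[-1,1]$, and is $0$ if $\hat J=0$. This is a small variant of PPCI. It combines the no-split weight in Appendix E of Sui et al. with the pooled prediction average in their Appendix D.4, so it is also defined when $N=0$.

## 4 Theoretical Guarantees

Our bounds use the benchmark rate $\mathcal R_n$ and the factor $\Delta$ by which the number of covariates falls short of $n^{1/(2r)}$:

$$
\mathcal R_n=n^{-1+\gamma/(2r)},\qquad
\Delta=\max\Big\{1,\frac{n^{1/(2r)}}{n+N}\Big\}.
$$

### 4.1 Rates of Estimation

**Nonasymptotic upper bound.** The first result needs no bound on the eigenfunctions and no relation between $n$ and $N$.

**Theorem 1.** *Suppose Assumptions 1–3 hold.*

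*(i) If $\lambda=\max\{n^{-1/(2r)},M^{-1}\}$, then $\mathbb E(\hat\theta_\lambda-\theta_0)^2\lesssim\mathcal R_n\Delta^{2r-\gamma}$.*

*(ii) If $\lambda=n^{-1/(2r)}$ and $\nu\ne1$, then $\mathbb E(\hat\theta_\lambda-\theta_0)^2\lesssim\mathcal R_n\Delta^{\gamma(\nu-1)_+}$. For $\nu=1$, the bound holds with any fixed positive exponent on $\Delta$.*

*(iii) If $\lambda=n^{-1/(2r)}$ and $\rho$ has density at least $\rho_0>0$ on $B(1)$, then $\mathbb E(\hat\theta_\lambda-\theta_0)^2\lesssim\mathcal R_n$, with a constant that also depends on $\rho_0$.*

**Minimax lower bound.** The second result shows that the dependence on $\Delta$ cannot be avoided. Put

$$
\beta=\frac{d(\nu-1)}{2\nu}=\frac{\gamma(\nu-1)}{1-\gamma}.
$$

**Theorem 2.** *There is a constant $L_0$, depending only on $(K,\mathcal X,x_0)$, such that the following statements hold for $L\ge L_0$ and all $n\ge1$, $N\ge0$.*

*(i) $\mathcal R(n,N)\gtrsim\mathcal R_n$, even if $\rho$ is known to be uniform.*

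*(ii) If $d\ge2$, $\nu>1$ and $r<1/2$, then $\mathcal R(n,N)\gtrsim\mathcal R_n\Delta^{\omega(2r-\gamma)}$, where*

$$
\omega=\begin{cases}
1,&\beta>1,\\
\text{any fixed number in }(0,1),&\beta=1,\\
\beta/\{\beta+2r(1-\beta)\},&\beta<1.
\end{cases}
$$

*Both bounds persist if $\rho$ must have a positive continuous density, $\eta$ must be infinitely differentiable, and the predictor must satisfy $\|f-\eta\|_\rho\le n^{-1/2}$.*

Combining the two theorems gives the following.

**Corollary 1.** *Let $d\ge2$, $r<1/2$ and $L\ge L_0$.*

*(a) If $\nu<1$, then $\mathcal R(n,N)\asymp\mathcal R_n$ for all $N\ge0$. If $\nu=1$, this holds up to a factor $n^{o(1)}$.*

*(b) If $\nu>1$, a sequence $N=N_n$ satisfies $\mathcal R(n,N)\lesssim\mathcal R_n$ if and only if $n+N\gtrsim n^{1/(2r)}$.*

*(c) If $d(\nu-1)>2\nu$, then $\mathcal R(n,N)\asymp n^{-1+\gamma/(2r)}+(n+N)^{-(2r-\gamma)}$ for all $n$ and $N$.*

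Three features of these results deserve comment. First, the example behind Theorem 2(ii) is simple. Two groups of observations lie at a small distance $t$ from the target, with mean responses $+\delta$ and $-\delta$. A line carrying very little mass passes through the target and one of the groups, and the regression function is constant along it. For $\nu>1$, a distant point on this line controls the slope over the short distance $t$. A very small mass is therefore enough to make Assumption 2 hold. Any covariate drawn from the line reveals the group to which the target belongs, and its label is not needed.

Second, the condition in (c), which is $\beta>1$, is sharp apart from its boundary. If $\beta<1$, then $\gamma\nu<1$. For $2r>\gamma\nu$, Theorem 1(ii) is then strictly better than the rate in (c) as $\Delta\to\infty$.

Third, the effect is specific to pointwise estimation. By Lemma 1, $\eta$ is within $R\lambda^r$ in $L^2(\rho)$ of the $\mathcal H$-ball of radius $R\lambda^{r-1/2}$. This ball has a sup-norm $\lambda^r$-net of log-cardinality $O(\lambda^{-\gamma})$ (Birman and Solomyak, 1967). Least squares over a finite, uniformly bounded class has integrated risk at most a constant times the best squared approximation error plus $(1+\log\text{cardinality})/n$ (Györfi et al., 2002, Theorem 7.1). For the clipped net this gives $O(\lambda^{2r}+\lambda^{-\gamma}/n)$. Labels alone thus achieve the classical integrated rate $n^{-2r/(2r+\gamma)}$ throughout $\mathcal P$.

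### 4.2 Length of Confidence Intervals

Fix $\alpha\in(0,1/2)$. Call an interval *honest* if it covers $\theta_0$ with probability at least $1-\alpha$ for every $P\in\mathcal P$ and every predictor.

**Corollary 2.** *For each bound in Theorem 1(i)–(ii), there is an honest interval whose squared length has that order. Conversely, for each bound in Theorem 2 and every honest interval, there is a $P\in\mathcal P$ at which, with $f=\eta$, the square of the expected length is at least a constant multiple of that bound.*

## 5 Practical Implications

### 5.1 What the Predictor Contributes

An accurate predictor does not replace the missing covariates. The example in Theorem 2 allows an $L^2(\rho)$ prediction error of $n^{-1/2}$. By Corollary 2, even an exact predictor leaves the worst-case order of the length unchanged if coverage must hold for all predictors.

### 5.2 What the Unlabeled Data Contribute

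Unlabeled data do not affect the minimax rate if $r=1/2$, if $\nu<1$, or if the density has a fixed positive lower bound near $x_0$. In the setting of Corollary 1(c), by contrast,

$$
\mathcal R(n,N)\asymp\mathcal R(n+N,0)\qquad\text{whenever }n+N\le n^{1/(2r)} .
$$

Labeling all the remaining covariates would improve the risk by at most a constant factor. The optimal choice in this range, $\lambda=1/(n+N)$, does not depend on $r$.

### 5.3 Sampling under a Budget

Suppose labels and covariates have fixed positive prices and the total budget is $\mathcal B$. In the setting of Corollary 1(c), the best achievable risk has order $\mathcal B^{-(2r-\gamma)}$. It is attained with $N\asymp\mathcal B$ and $n\asymp\mathcal B^{2r}$. Labels therefore need only a vanishing share of the budget.

## 6 Conclusion

For the conditional mean, the source-condition rate of PPCI cannot be improved beyond logarithms, but its design assumptions can be reduced to one leverage inequality. For $\nu>1$ and $d\ge2$, the cost of this reduction is a sample of order $n^{1/(2r)}$ covariates. Two cases remain open. For $0<\beta<1$ we identify the threshold, but our upper and lower exponents differ below it. For $d=1$ and $\nu>1$ we do not know whether unlabeled data help.

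## Appendix A: Proofs of the Results in Section 4

**Technical lemmas.** The following four lemmas are proved in Appendix B. Let $k=\lfloor\nu\rfloor$. Fix $\psi\in C_c^\infty(B(1))$ with $0\le\psi\le1$ and $\psi(0)=1$, and put $\psi_h=\psi(\cdot/h)$.

**Lemma 1 (Source class).** *Suppose Assumption 2 holds.*

*(a) Every $g\in\mathcal H$ satisfies $\|g\|_{(r)}\le\|g\|_\rho^{1-2r}\|g\|_{\mathcal H}^{2r}$, and its series in Assumption 3, evaluated at $0$, equals $g(0)$.*

*(b) Under Assumption 3, the series for $\theta_0$ converges absolutely. For $0<\lambda\le1$, there is $g_\lambda\in\mathcal H$ with*

$$
\|\eta-g_\lambda\|_\rho^2+\lambda\|g_\lambda\|_{\mathcal H}^2\le R^2\lambda^{2r},\qquad
\{g_\lambda(0)-\theta_0\}^2\lesssim\lambda^{2r-\gamma}.
$$

**Lemma 2 (Local Sobolev inequalities).** *Let $g\in\mathcal H$ and $0<h\le1$.*

*(a) There are finitely many fixed balls $U_j\subset B(1)$ such that, for any $z_j\in hU_j$,*

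$$
g(0)^2\lesssim\sum_jg(z_j)^2+h^{2\nu}\|g\|_{\mathcal H}^2 .
$$

*In particular, $g(0)^2\lesssim h^{-d}\int_{B(h)}g^2\,dx+h^{2\nu}\|g\|_{\mathcal H}^2$.*

*(b) If $g$ vanishes outside $B(h)$, then $\|g\|_\infty\lesssim h^\nu\|g\|_{\mathcal H}$.*

*(c) Let $a=\min\{\nu,1\}$ if $\nu\ne1$, and fix any $a\in(0,1)$ if $\nu=1$. Then $\|\psi_h\|_{\mathcal H}\lesssim h^{-\nu}$ and*

$$
\|g\psi_h\|_{\mathcal H}\lesssim h^{-\nu}\{|g(0)|+h^a\|g\|_{\mathcal H}\}.
$$

*(d) If $\nu>1$, $|v|\le\sqrt2$ and $0<t\le h$, then*

$$
|g(0)|\lesssim|g(tv)|+\frac th\sum_{j=1}^k|g((t+jh)v)|+th^{\nu-1}\|g\|_{\mathcal H}.
$$

Write $\|g\|_-^2=M^{-1}\sum_{j<M}g(Z_j)^2$. For a closed subspace $\mathcal H_0\subset\mathcal H$, define the leave-one-out leverage

$$
D^-(\mathcal H_0;s)=\sup_{g\in\mathcal H_0\setminus\{0\}}\frac{g(0)^2}{\|g\|_-^2+s\|g\|_{\mathcal H}^2}.
$$

**Lemma 3 (Empirical leverage).** *If $\|g\|_\infty\le\kappa\|g\|_{\mathcal H}$ for all $g\in\mathcal H_0$, then for every $s>0$,*

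$$
\mathbb ED^-(\mathcal H_0;s)\le\Big\{1+\Big(1+\frac{\kappa^2}{Ms}\Big)^2\Big\}D(x_0;s).
$$

**Lemma 4 (Two hypotheses).** *Under $P_\pm$, let $Y\in\{-1,1\}$ have conditional mean $\eta_\pm$, with $|\eta_\pm|\le1/2$. Let the designs be $\rho_\pm=\rho_c+\sigma_\pm$, where $\rho_c$ and $\sigma_\pm$ are nonnegative measures and each of $\sigma_\pm$ has mass $p$. Suppose the targets are $\pm\delta$ and, for some $\tau\in(0,1)$,*

$$
2Mp+n\int(\eta_+-\eta_-)^2\,d\rho_c\le\tau^2. \tag{2}
$$

*Supply the predictor $f=\eta_+$ under both laws. Then $\|f-\eta_\pm\|_{\rho_\pm}\le n^{-1/2}$, and every estimator has mean squared error at least $(1-\tau)\delta^2$ under one of the laws. Any interval with coverage at least $1-\alpha$ under both has expected length at least $2\delta(1-2\alpha-\tau)$ under $P_+$.*

### A.1 Proof of Theorem 1

*Step 1: reduction to the empirical leverage.* We show that, for $0<\lambda\le1$ and $D^-=D^-(\mathcal H;\lambda)$,

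$$
\mathbb E(\hat\theta_\lambda-\theta_0)^2\lesssim(n^{-1}+\lambda^{2r})\,\mathbb E[D^-\wedge n]+\lambda^{2r-\gamma}. \tag{3}
$$

The definition of $\hat w$ gives

$$
\mathbb P_M(\hat wg)+\lambda\langle\hat w,g\rangle_{\mathcal H}=g(0)\qquad\text{for all }g\in\mathcal H. \tag{4}
$$

Hence $\hat D:=\hat w(0)=\mathbb P_M\hat w^2+\lambda\|\hat w\|_{\mathcal H}^2$. By (1) applied to $\mathbb P_M$, we have $\hat D\le D^-$.

Condition on $\mathbb P_M$. Then $\hat w$ is fixed, and the labeled covariates are a sample without replacement from the pool. Write

$$
\hat S-\mathbb P_M(\hat w\eta)=\frac1n\sum_i\hat w(X_i)\{Y_i-\eta(X_i)\}
+\Big[\frac1n\sum_i\{\hat w(\eta-f)\}(X_i)-\mathbb P_M\{\hat w(\eta-f)\}\Big].
$$

Each of the two terms has conditional mean zero and conditional variance at most $4\mathbb P_M\hat w^2/n\le4\hat D/n$. Applying (4) to $g_\lambda$ and to the constant function $1$, and then using Cauchy–Schwarz, gives

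$$
\{\mathbb P_M(\hat w\eta)-g_\lambda(0)\}^2\le\hat D\{\mathbb P_M(\eta-g_\lambda)^2+\lambda\|g_\lambda\|_{\mathcal H}^2\},\qquad
(\hat J-1)^2\le\lambda\hat D\|1\|_{\mathcal H}^2 .
$$

Considering the cases $\hat J\ge1/2$ and $\hat J<1/2$ shows that $|\hat\theta_\lambda-\theta_0|\le2|\hat S-\theta_0|+4|\hat J-1|$.

Let $W=n^{-1}+\lambda^{2r}+\mathbb P_M(\eta-g_\lambda)^2$. By these bounds and Lemma 1(b), the conditional risk is at most $C(\hat DW+\lambda^{2r-\gamma})$. It is also at most $4\le4nW$, so we may replace $\hat D$ by $\hat D\wedge n$. By exchangeability and the independence of $D^-$ and $Z_M$,

$$
\mathbb E[(\hat D\wedge n)\mathbb P_M(\eta-g_\lambda)^2]
=\mathbb E[(\hat D\wedge n)(\eta-g_\lambda)^2(Z_M)]
\le R^2\lambda^{2r}\,\mathbb E[D^-\wedge n].
$$

This proves (3). In all three parts of the theorem, $n^{-1}\le\lambda^{2r}$.

*Step 2: part (i).* Since $M\lambda\ge1$, Lemma 3 gives $\mathbb ED^-\lesssim\lambda^{-\gamma}$. By (3), the risk is at most $C\lambda^{2r-\gamma}=C\mathcal R_n\Delta^{2r-\gamma}$.

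*Step 3: part (ii).* By part (i), we may assume $\Delta>1$. Take $a$ from Lemma 2(c), and define $h$ and $s$ by

$$
h^{2a}=M\lambda=\Delta^{-1},\qquad s=h^{2\nu}/M=\lambda\Delta^{-(\nu/a-1)}.
$$

Let $\mathcal H_0$ consist of the functions in $\mathcal H$ that vanish outside $B(h)$, and put $\Xi=D^-(\mathcal H_0;s)$. Lemmas 2(b) and 3 give $\mathbb E\Xi\lesssim s^{-\gamma}$. For any $g\in\mathcal H$, apply the definition of $\Xi$ to $g\psi_h$. By Lemma 2(c),

$$
g(0)^2\le\Xi\{\|g\|_-^2+s\|g\psi_h\|_{\mathcal H}^2\}
\le C\,\Xi\{\|g\|_-^2+\lambda\|g\|_{\mathcal H}^2+g(0)^2/M\}.
$$

If $C\Xi\le M/2$, the last term can be absorbed, which gives $D^-\le2C\Xi$. Otherwise $n\le M<2C\Xi$. In both cases $D^-\wedge n\le2C\Xi$. By (3), the risk is at most a constant times $\lambda^{2r}s^{-\gamma}=\mathcal R_n\Delta^{\gamma(\nu/a-1)}$. This is the claim for $\nu\ne1$. For $\nu=1$, take $a$ close to $1$.

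*Step 4: part (iii).* We may assume $n\ge2$. Put $h=\lambda^{1/(2m)}$, so that $h^d=\lambda^\gamma$ and $h^{2\nu}=\lambda^{1-\gamma}$. Each ball $hU_j$ has probability at least $c\lambda^\gamma$. By Chernoff's inequality, each contains at least $cM\lambda^\gamma/4$ of the points $Z_1,\dots,Z_{M-1}$, except on an event of probability at most $C\exp\{-c'n^{1-\gamma/(2r)}\}$.

Outside this event, given $g$, let $z_j$ be the point among these in $hU_j$ where $|g|$ is smallest. Lemma 2(a) yields $g(0)^2\lesssim\lambda^{-\gamma}(\|g\|_-^2+\lambda\|g\|_{\mathcal H}^2)$. Since $\gamma<2r$, it follows that $\mathbb E[D^-\wedge n]\lesssim\lambda^{-\gamma}$. Now apply (3). ∎

### A.2 Proof of Theorem 2

Fix $\tau\in(0,1)$. For each bound, we construct $P_\pm\in\mathcal P$ satisfying (2), with $\delta^2$ of the stated order. Lemma 4 then gives the result. The small constants $c_0,c_1\in(0,1/4]$ below may depend on $\tau$, but $L_0$ does not.

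*Step 1: part (i).* Let $\rho$ be uniform. Lemma 2(a) with $h=s^{1/(2m)}$ verifies Assumption 2 for $L$ large enough. Now put

$$
\lambda=n^{-1/(2r)},\qquad h=\lambda^{1/(2m)},\qquad\delta=c_0\lambda^{r-\gamma/2},\qquad\eta_\pm=\pm\delta\psi_h .
$$

Then $\|\eta_\pm\|_\rho\lesssim c_0\lambda^r$ and $\|\eta_\pm\|_{\mathcal H}\lesssim c_0\lambda^{r-1/2}$. Lemma 1(a) gives $\|\eta_\pm\|_{(r)}\lesssim c_0$ and shows that the targets are $\pm\delta$. With $p=0$, the left side of (2) is $O(c_0^2)$. Taking $c_0$ small proves (i).

*Step 2: the two designs.* For part (ii), we may assume $M<n^{1/(2r)}$. Fix $b\in(0,\beta]$ with $b\ne1$. Let $0<\lambda\le c_1$, put $t=\lambda^{(1-\gamma)/2}$, and let $h_0\in[t,1]$. We choose $\lambda$ and $h_0$ in Step 5.

Let $e_1,e_2$ be the first two coordinate vectors, let $v_\pm=e_1\pm e_2$, and let $\mathcal S=\{2^ih_0:i\ge0,\ 2^ih_0\le1\}$. Writing $[x]$ for the unit point mass at $x$, define

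$$
\sigma_\pm=\lambda\sum_{h\in\mathcal S}h^{2b-2}\sum_{j=1}^k[(t+jh)v_\pm],
$$

$$
\rho_c=\pi_0[0]+\lambda^\gamma[tv_+]+\lambda^\gamma[tv_-]+\pi_1[te_1],\qquad\pi_0=\lambda^\gamma h_0^{2b}.
$$

Here $\pi_1$ is chosen so that $\rho_\pm=\rho_c+\sigma_\pm$ has total mass one. Summing the geometric series shows that the mass $p$ of $\sigma_\pm$ satisfies

$$
p\lesssim\lambda\max\{1,h_0^{2b-2}\}\le\lambda t^{-2}=\lambda^\gamma. \tag{5}
$$

Thus $\pi_1\ge1/2$ when $c_1$ is small.

*Step 3: the leverage bound.* We check that $g(0)^2\lesssim s^{-\gamma}\|g\|_{\rho_\pm}^2+s^{1-\gamma}\|g\|_{\mathcal H}^2$ for all $g\in\mathcal H$ and $0<s\le1$.

If $s^\gamma\le\pi_0$, the atom at $0$ gives $g(0)^2\le s^{-\gamma}\|g\|_{\rho_\pm}^2$.

If $s\ge\lambda$, use the embedding of $\mathcal H$ into $C^1$, which holds because $\nu>1$. It gives

$$
g(0)^2\lesssim g(te_1)^2+t^2\|g\|_{\mathcal H}^2\le2\|g\|_{\rho_\pm}^2+s^{1-\gamma}\|g\|_{\mathcal H}^2 .
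$$

In the remaining range, choose $h\in\mathcal S$ with $\lambda^\gamma h^{2b}\le s^\gamma<\lambda^\gamma(2h)^{2b}$. Apply Lemma 2(d) with $v=v_\pm$, and bound each squared value of $g$ by $\|g\|_{\rho_\pm}^2$ divided by the mass of its atom. This gives

$$
g(0)^2\lesssim\Big\{\lambda^{-\gamma}+\frac{t^2}{h^2\cdot\lambda h^{2b-2}}\Big\}\|g\|_{\rho_\pm}^2+t^2h^{2\nu-2}\|g\|_{\mathcal H}^2 .
$$

The first coefficient is at most $2\lambda^{-\gamma}h^{-2b}\le2\cdot4^\beta s^{-\gamma}$. The second equals $(\lambda^\gamma h^{2\beta})^{(1-\gamma)/\gamma}$, which is at most $s^{1-\gamma}$ because $b\le\beta$. Assumption 2 follows, with a constant depending only on the kernel and the domain.

*Step 4: the regression functions.* Put $\delta=c_0\lambda^{r-\gamma/2}$ and consider the affine functions

$$
A_\pm(x)=\delta\{\pm(1-x_1/t)+x_2/t\}.
$$

The function $A_\pm$ equals $\pm\delta$ on the whole line $\mathbb Rv_\pm$. At $tv_+$, $tv_-$ and $te_1$, both functions take the values $\delta$, $-\delta$ and $0$, respectively. By (5),

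$$
\|A_\pm\|_{\rho_\pm}\lesssim\delta\lambda^{\gamma/2}=c_0\lambda^r,\qquad
\|A_\pm\|_{\mathcal H}\lesssim\delta/t=c_0\lambda^{r-1/2}.
$$

For small $c_0$, therefore,

$$
\|A_\pm\|_{\rho_\pm}^{1-2r}\|A_\pm\|_{\mathcal H}^{2r}\le R/2. \tag{6}
$$

Fix a smooth $\Phi:\mathbb R\to[-1/2,1/2]$ that equals the identity on $[-1/4,1/4]$, and set $\eta_\pm=\Phi(A_\pm)$. Then $\eta_\pm=A_\pm$ on the support of $\rho_\pm$. By Lemma 1(a), Assumption 3 holds and the targets are $\pm\delta$. On the support of $\rho_c$, the two regression functions differ only at $0$. Hence the left side of (2) is at most

$$
C\big\{M\lambda\max(1,h_0^{2b-2})+n\lambda^{2r}h_0^{2b}\big\}. \tag{7}
$$

*Step 5: choice of scales.* If $\beta>1$, take $b=\beta$, $\lambda=c_1/M$ and $h_0=t$. Then

$$
n\lambda^{2r}h_0^{2b}\le n\lambda^{2r}t^2=n\lambda^{1+2r-\gamma}\le c_1,
$$

so (7) is $O(c_1)$. Moreover $\delta^2\asymp M^{-(2r-\gamma)}=\mathcal R_n\Delta^{2r-\gamma}$.

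If $\beta<1$, take $b=\beta$. If $\beta=1$, take any $b\in(0,1)$. In these two cases put

$$
\omega=\frac b{b+2r(1-b)},\qquad\bar\lambda=n^{-1/(2r)}\Delta^\omega,\qquad h_0^{2b}=\frac1{n\bar\lambda^{2r}},\qquad\lambda=c_1\bar\lambda .
$$

Then $n^{-1/(2r)}\le\bar\lambda\le1/M$ and $(n\bar\lambda^{2r})^{1-b}(M\bar\lambda)^b=1$. It follows that $h_0\le1$ and $h_0^{2-2b}=M\bar\lambda$. Also,

$$
h_0^2=(M/n)\bar\lambda^{1-2r}\ge\bar\lambda^{1-\gamma}\ge t^2,
$$

so $h_0\in[t,1]$. Expression (7) equals $C(c_1+c_1^{2r})$, and $\delta^2\asymp\mathcal R_n\Delta^{\omega(2r-\gamma)}$. When $\beta=1$, the exponent $\omega$ ranges over $(0,1)$ as $b$ does.

In every case, choose $c_1$ so that (7) is at most $\tau^2/2$.

*Step 6: positive continuous densities.* Keep $n$, $N$ and the construction fixed. Let $\varphi$ be a continuous probability density supported in $B(2)$ and positive on the closed unit ball, and let $\varphi_\epsilon=\epsilon^{-d}\varphi(\cdot/\epsilon)$. Keep $\eta_\pm$, and replace the designs by

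$$
\rho_\pm^\epsilon=(1-\epsilon)\,\rho_\pm*\varphi_\epsilon+\epsilon\,\mathrm{Unif}(\mathcal X).
$$

For small $\epsilon$, these are probability measures on $\mathcal X$ with positive continuous densities. They converge weakly to $\rho_\pm$ as $\epsilon\to0$. Since $x\mapsto K_x$ is continuous, their covariance operators converge in norm. Thus, for small $\epsilon$, the leverage at most doubles at every $s\ge\pi_0^{1/\gamma}$.

For $s<\pi_0^{1/\gamma}$, take $h=\min\{s^{1/(2m)},\epsilon\}$. The density on $B(h)$ is at least $c\pi_0\epsilon^{-d}$, so Lemma 2(a) gives

$$
g(0)^2\lesssim\frac{\epsilon^d}{\pi_0h^d}\|g\|_{\rho_\pm^\epsilon}^2+s^{1-\gamma}\|g\|_{\mathcal H}^2 .
$$

Once $\epsilon^d\le\pi_0$, the first coefficient is at most $s^{-\gamma}$ for either value of $h$. Assumption 2 therefore holds after enlarging $L_0$ by a fixed factor.

For Assumption 3, apply Lemma 1(a) separately to $A_\pm$ and $\eta_\pm-A_\pm$. The bound for $A_\pm$ converges to the left side of (6). The function $\eta_\pm-A_\pm$ is a fixed element of $\mathcal H$ whose $L^2(\rho_\pm^\epsilon)$ norm tends to zero. Since $r<1/2$, its source norm tends to zero too. Hence $\|\eta_\pm\|_{(r)}\le R$ for small $\epsilon$, and the targets remain $\eta_\pm(0)=\pm\delta$.

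Finally, take $(1-\epsilon)\rho_c*\varphi_\epsilon+\epsilon\,\mathrm{Unif}(\mathcal X)$ as the common part of the two designs. The left side of (2) converges to its previous value, so (2) holds for small $\epsilon$. ∎

### A.3 Proofs of the Corollaries

Corollary 1(a) follows from Theorems 1(ii) and 2(i). Parts (b) and (c) follow from Theorems 1(i) and 2(ii), since $\omega>0$ always and $\omega=1$ when $\beta>1$.

For Corollary 2, let $V$ be a risk bound from Theorem 1(i) or (ii), including its constant. By Markov's inequality, $\hat\theta_\lambda\pm\sqrt{V/\alpha}$ is honest. For the converse, apply Lemma 4 to the pairs constructed in Appendix A.2 with $\tau=(1-2\alpha)/2$. ∎

## Appendix B: Proofs of the Technical Lemmas

**Proof of Lemma 1.** (a) Write $g=g_0+\sum_jb_ju_j$ with $g_0\in\ker T$. Then $\|g_0\|_\rho=0$, so Assumption 2 gives $g_0(0)^2\le Ls^{1-\gamma}\|g_0\|_{\mathcal H}^2$ for all small $s$. Hence $g_0(0)=0$, and the series at $0$ equals $\sum_jb_ju_j(0)=g(0)$. By Hölder's inequality,

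$$
\|g\|_{(r)}^2=\sum_j\mu_j^{1-2r}b_j^2\le\Big(\sum_j\mu_jb_j^2\Big)^{1-2r}\Big(\sum_jb_j^2\Big)^{2r}\le\|g\|_\rho^{2-4r}\|g\|_{\mathcal H}^{4r}.
$$

(b) Take the finite sum $g_\lambda=\sum_{\mu_j>\lambda}\mu_j^rq_j\phi_j$. The left side of the first inequality equals

$$
\sum_{\mu_j\le\lambda}\mu_j^{2r}q_j^2+\lambda\sum_{\mu_j>\lambda}\mu_j^{2r-1}q_j^2\le R^2\lambda^{2r}.
$$

The spectral expansion of (1) gives $\sum_{\mu_j>s}\phi_j(0)^2\le2D(x_0;s)$. By Cauchy–Schwarz and a dyadic decomposition,

$$
\Big(\sum_{\mu_j\le\lambda}\mu_j^r|q_j\phi_j(0)|\Big)^2
\le2LR^2\sum_{i\ge0}(2^{-i}\lambda)^{2r}(2^{-i-1}\lambda)^{-\gamma}\lesssim\lambda^{2r-\gamma},
$$

because $2r>\gamma$. ∎

**Proof of Lemma 2.** Extend $g$ to $\mathbb R^d$ with $\|g\|_{H^m}\lesssim\|g\|_{\mathcal H}$. For a finite combination of point values, Fourier inversion and Cauchy–Schwarz give

$$
\Big|\sum_jc_jg(z_j)\Big|^2\lesssim\|g\|_{\mathcal H}^2\int|E(\xi)|^2|\xi|^{-2\nu-d}\,d\xi,\qquad
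E(\xi)=\sum_jc_je^{\mathrm i\xi\cdot z_j}. \tag{8}
$$

If $|E(\xi)|\lesssim\min\{1,|h\xi|^{k+1}\}$, the integral is $O(h^{2\nu})$, since $0<\nu<k+1$.

(a) Choose nodes in $B(1)$ that are unisolvent for polynomials of degree at most $k$, and let the $U_j$ be small balls around them. For any $z_j\in hU_j$, there are uniformly bounded $c_j$ such that $g\mapsto g(0)-\sum_jc_jg(z_j)$ annihilates these polynomials. By Taylor's theorem, the corresponding $E$ satisfies the bound just stated. This proves the first inequality. Averaging over $z_j\in hU_j$ proves the second.

(b) For $x\in B(h)$, the points $x+2jhe_1$ with $1\le j\le k+1$ lie in $\mathcal X\setminus B(h)$. Thus, up to sign, $g(x)$ equals the finite difference of order $k+1$ with step $2he_1$. Apply (8) with $|E(\xi)|=|1-e^{2\mathrm ih\xi_1}|^{k+1}$.

(c) Scaling gives $\|F(\cdot/h)\|_{H^m}\le h^{-\nu}\|F\|_{H^m}$, which proves the first bound. For the second, split $g=g_1+g_2$ into the frequencies $|\xi|\le1/h$ and $|\xi|>1/h$, and put $G_i=g_i(h\,\cdot)$. Then $\|G_2\|_{H^m}\lesssim h^\nu\|g\|_{\mathcal H}$, so $|G_1(0)|\le|g(0)|+Ch^\nu\|g\|_{\mathcal H}$. Every derivative of $G_1$ of positive order is bounded by

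$$
Ch\int_{|\xi|\le1/h}|\xi||\hat g(\xi)|\,d\xi
\lesssim h\|g\|_{\mathcal H}\Big\{\int_{|\xi|\le1/h}\frac{|\xi|^2\,d\xi}{(1+|\xi|^2)^m}\Big\}^{1/2}
\lesssim h^a\|g\|_{\mathcal H}.
$$

These bounds control $\psi G_1$ in $H^{\lceil m\rceil}$. Multiplication by $\psi$ is bounded on $H^m$, which controls $\psi G_2$. Hence $\|\psi(G_1+G_2)\|_{H^m}\lesssim|g(0)|+h^a\|g\|_{\mathcal H}$, and scaling back proves the claim.

(d) Let $c_0,\dots,c_k$ be the Lagrange coefficients for evaluation at $0$ from the nodes $y_j=t+jh$. The product formula gives $|c_0|\lesssim1$ and $|c_j|\lesssim t/h$ for $j\ge1$. Put $\zeta=\xi\cdot v$ and $E(\xi)=1-\sum_jc_je^{\mathrm i\zeta y_j}$. The interpolation remainder gives

$$
|E(\xi)|\lesssim|\zeta|^{k+1}\prod_jy_j\lesssim th^k|\xi|^{k+1}.
$$

Since $\sum_jc_j=1$, we also have

$$
|E(\xi)|\le|1-e^{\mathrm i\zeta t}|+\sum_{j\ge1}|c_j|\,|e^{\mathrm i\zeta t}-e^{\mathrm i\zeta y_j}|\lesssim t|\xi|.
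$$

Use the first bound for $|\xi|\le1/h$ and the second elsewhere. Because $1<\nu<k+1$, the integral in (8) is $O(t^2h^{2\nu-2})$. ∎

**Proof of Lemma 3.** The rank-one update and exchangeability step follow Mourtada and Rosasco (2022). Work in $\mathcal H_0$, with its reproducing kernel $K^0$. Let $T^-=M^{-1}\sum_{j<M}K^0_{Z_j}\otimes K^0_{Z_j}$, and let $T^+$ also include the term $j=M$. Put $w^\pm=(T^\pm+sI)^{-1}K^0_0$. Then $w^+(0)\le w^-(0)=D^-(\mathcal H_0;s)\le\kappa^2/s$, and

$$
w^-=w^++M^{-1}w^+(Z_M)(T^-+sI)^{-1}K^0_{Z_M}.
$$

Evaluating at $Z_M$ gives $|w^-(Z_M)|\le A|w^+(Z_M)|$, where $A=1+\kappa^2/(Ms)$. Let $\Lambda=\mathbb Ew^-(0)$. By independence, exchangeability and the analogue of (4),

$$
\mathbb E\|w^-\|_\rho^2=\mathbb Ew^-(Z_M)^2\le A^2\,\mathbb E\,\mathbb P_M(w^+)^2\le A^2\,\mathbb Ew^+(0)\le A^2\Lambda .
$$

Also $s\|w^-\|_{\mathcal H}^2\le w^-(0)$. Applying (1) to $w^-$ yields

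$$
\Lambda^2\le\mathbb Ew^-(0)^2\le D(x_0;s)(A^2+1)\Lambda,
$$

which proves the lemma. ∎

**Proof of Lemma 4.** This is Le Cam's method (Tsybakov, 2009, Chapter 2), with the interval argument of Low (1997). The squared Hellinger distance $\int(\sqrt{dQ}-\sqrt{dQ'})^2$ is subadditive over sums of measures and over products of probability measures. It is at most $2p$ for one unlabeled observation. Since $|\eta_\pm|\le1/2$, it is at most $2p+\int(\eta_+-\eta_-)^2d\rho_c$ for one labeled observation. By (2), the laws $Q_\pm$ of the full data are therefore within total variation distance $\tau$.

Since $(y-\delta)^2+(y+\delta)^2\ge2\delta^2$ for every $y$, the two risks of any estimator sum to at least $2\delta^2(1-\tau)$. An interval valid under both laws contains both $\delta$ and $-\delta$ with $Q_+$-probability at least $1-2\alpha-\tau$, which gives the length bound. Finally, $f=\eta_+$ and

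$$
\|f-\eta_-\|_{\rho_-}^2\le\int(\eta_+-\eta_-)^2\,d\rho_c+p\le1/n. \qquad ∎
$$
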